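# Curvature and holonomy rigidity of control-affine systems whose first order condition is sufficient for convex endpoint problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a control-affine system on a complete simply connected Riemannian manifold, with control in a compact convex set. We ask when the normal first order condition is sufficient for all problems with geodesically convex endpoint data, on all time intervals. We prove that this forces the difference body of the velocity set to be parallel, and the control to act only on de Rham factors of nonpositive curvature. No curvature assumption is made, and local sufficiency already implies global sufficiency. If the control set is centrally symmetric, or the velocities are bounded, the systems in question are exactly those whose velocity set is an affine vector field plus a parallel convex set tangent to these factors. For fully actuated systems with a smooth, positively curved control set, we show that sufficiency fails exactly when some extremal of a convex problem violates the second order inequality of L. Deng.

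**Keywords.** Optimal control, sufficient condition, endpoint constraints, convex constraints, Riemannian manifold, holonomy

**MSC (2020).** 49K15, 58E25, 53C24, 53C29

## 1. Introduction

This paper concerns control systems whose state lies on a Riemannian manifold, whose control lies in a convex set, and whose endpoints obey inequalities and equalities. For such problems Deng [3] obtained a second order necessary condition in which two curvatures appear, that of the manifold and that of the control set. We ask for which systems no second order condition is ever needed, as long as the endpoint data are convex.

Let $(M,g)$ be a smooth, complete, simply connected Riemannian manifold, with Levi-Civita connection $\nabla$. We write $\rho$ for the distance on $M$ and on $M\times M$, and we identify vectors with covectors. Let $T>0$, $U\subset\mathbb R^m$, and

$$f(t,x,u)=f_0(t,x)+\sum_{i=1}^m u_if_i(t,x),\qquad F(t,x)=f(t,x,U)\subset T_xM .$$

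Given an interval $[a,b]\subset[0,T]$ and smooth maps $\phi_0,\dots,\phi_j:M\times M\to\mathbb R$ and $\psi:M\times M\to\mathbb R^k$, consider the following problem.

**(OCP)** Minimize $\phi_0(y(a),y(b))$ subject to

$$\dot y(t)=f(t,y(t),u(t)),\quad u(t)\in U\quad\text{a.e. in }[a,b],\tag{1.1}$$

$$\phi_i(y(a),y(b))\le0\ \ (1\le i\le j),\qquad \psi(y(a),y(b))=0.\tag{1.2}$$

For a linear system in $\mathbb R^n$ with convex data, every normal extremal is optimal. This is the basic case of the theorems of Mangasarian [11] and Arrow [1]. Their proofs use the affine function $x\mapsto p\cdot(x-\bar y)$. On a Hadamard manifold, the analogous functions are all affine only if the manifold is flat [7]. The question is therefore which systems, if any, take the place of linear systems on a curved manifold.

The works [2, 3, 4] give second order conditions along a given extremal on a manifold. Convexity of reachable sets of nonlinear equations in linear spaces is studied in [13]. Preservation of convexity by Hamilton–Jacobi equations is studied in [9], where nonpositive curvature is assumed. Here the sign of the curvature is a conclusion. Under assumptions (C1) and (C2) below, we prove the following.

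i) If the first order condition is sufficient for all convex problems, then $F-F$ is parallel and tangent to the nonpositively curved factors of $M$ (Theorem 2.1).

ii) An affine vector field plus a parallel convex set tangent to these factors always has this sufficiency property. There are no other examples if $U$ is centrally symmetric, and in three further cases (Theorem 2.2).

iii) For fully actuated systems with a smooth, positively curved control set, sufficiency is equivalent to the pointwise nonpositivity of the integrand in Deng's inequality (Theorem 2.3).

The closest geometric result is due to Ivanov and Lytchak [5]: a smooth Busemann convex Finsler metric is parallel for some Riemannian metric of nonpositive curvature. They start from a smooth norm that is convex along its own Jacobi fields. We are led to a Lipschitz gauge, defined on subspaces whose dimension may a priori vary, that is only quasi-convex along the Jacobi fields of an unrelated metric. Their theorem is local, whereas ours fails without completeness. We borrow from them the expansion of a Jacobi field at a zero and the eigenvalue argument that ends the proof of Lemma 4.1.

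Section 2 states the results. Section 3 derives a convexity property of $F$ from variations of trajectories. Section 4 studies this property and proves the theorems.

## 2. Statement of the main results

### 2.1. Notations and assumptions

Put $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. A prime denotes differentiation along a geodesic $\gamma$, so the Jacobi equation reads $Y''+R(Y,\gamma')\gamma'=0$.

By de Rham's theorem, $M$ is the product of a Euclidean space and non-flat irreducible factors. Write

$$M=M_-\times M_+,$$

where $M_-$ collects the Euclidean factor and all factors whose sectional curvature is everywhere nonpositive. Thus $M_-$ is a Hadamard manifold. Let $TM_\pm$ be the corresponding parallel subbundles of $TM$, with projections $\pi_\pm$.

A smooth vector field $A$ is *affine* if its restriction to every geodesic is a Jacobi field, that is,

$$\nabla^2_{X,X}A+R(A,X)X=0\qquad\forall X\in TM.\tag{2.1}$$

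We use two classical facts from [6, Chapters II and VI].

- An affine field on $M$ is the sum of a field $x\mapsto Bx+c$ on the Euclidean factor and of Killing fields of the other factors.
- Every operator $R(X,Y)$ belongs to the Lie algebra of the holonomy group.

A *field of convex sets* $G$ assigns to each $x$ a nonempty compact convex set $G(x)\subset T_xM$, and is locally Lipschitz for the Hausdorff distance. It is *parallel* if it is invariant under parallel translation. A vector $p$ is an *outer normal* of $G(x)$ at $w$ if $w$ maximizes $\langle p,\cdot\rangle$ on $G(x)$.

**Definition 2.1.** A field of convex sets $G$ is *Jacobi convex* if every point has a neighbourhood $O$ with the following property. If $Y$ is a Jacobi field along a geodesic $\gamma:[0,1]\to O$, and $Y(s)\in G(\gamma(s))$ for $s=0,1$, then the same holds for all $s\in[0,1]$.

We always take $O$ to be a small strongly convex ball, and call its geodesics *short*. Along a short geodesic, a Jacobi field is determined by its two end values, which can be prescribed freely. Hence Jacobi convexity is preserved by Minkowski sums, real multiples and the projections $\pi_\pm$.

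Our assumptions are as follows. The third is used only in Theorem 2.3.

**(C1)** $U$ is nonempty, compact and convex.

**(C2)** Each $f_i$ is smooth in $x$, and is continuous in $(t,x)$ together with all its $x$-derivatives. For every interval $[a,b]\subset[0,T]$, initial point and control, the solution of (1.1) exists on $[a,b]$.

**(C3)** $m\ge2$, and $U$ is a convex body with smooth boundary whose second fundamental form $\mathrm{II}$ is positive definite. The vectors $f_1(t,x),\dots,f_m(t,x)$ span $T_xM$ for all $(t,x)$.

### 2.2. Main results

A pair $(\bar u,\bar y)$ satisfying (1.1) and (1.2) is a *normal extremal* if it satisfies the first order condition of [3, Theorem 2.1] with $\ell_0=-1$. Explicitly, there are $\ell_\psi\in\mathbb R^k$, numbers $\ell_i\le0$ with $\ell_i\phi_i(\bar y(a),\bar y(b))=0$ for $1\le i\le j$, and an absolutely continuous field $p$ along $\bar y$, such that

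$$\langle\nabla_{\dot{\bar y}}p,X\rangle=-\langle p,\nabla_Xf(t,\cdot,\bar u(t))\rangle\qquad\forall X\in T_{\bar y(t)}M,\ \text{a.e. }t,\tag{2.2}$$

$$p(t)\text{ is an outer normal of }F(t,\bar y(t))\text{ at }\dot{\bar y}(t)\quad\text{for a.e. }t,\tag{2.3}$$

$$p(a)=-\nabla_1\mathcal L,\qquad p(b)=\nabla_2\mathcal L.\tag{2.4}$$

Here $\mathcal L=-\phi_0+\sum_{i\ge1}\ell_i\phi_i+\ell_\psi^\top\psi$, and its partial gradients are taken at $(\bar y(a),\bar y(b))$. Since $f$ is affine in $u$, this is also the normal form of Pontryagin's maximum principle.

We call (OCP) *convex* if the subset of $M\times M$ defined by (1.2) contains every minimizing geodesic between two of its points, and $\phi_0$ is convex along these geodesics. Consider two properties of the system, each required on every $[a,b]\subset[0,T]$.

**$(S_{\rm glob})$** Every normal extremal of every convex problem is globally optimal.

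**$(S_{\rm loc})$** In every problem without endpoint constraints, a normal extremal for which $\nabla^2\phi_0(\bar y(a),\bar y(b))$ is positive definite is optimal among the trajectories uniformly close to $\bar y$.

**Theorem 2.1.** *Assume (C1) and (C2). Then $(S_{\rm loc})$ and $(S_{\rm glob})$ are each equivalent to the Jacobi convexity of $F(t,\cdot)$ for all $t\in[0,T]$. If they hold, then for every $t$:*

*(i) the field $F(t,\cdot)-F(t,\cdot)$ is parallel and contained in $TM_-$;*

*(ii) $\pi_+f(t,\cdot,u)$ is a Killing field of $M_+$ that does not depend on $u\in U$.*

In particular, the directions in which the control acts form a parallel, hence integrable, distribution. If $M$ is compact or has positive Ricci curvature, the control cannot act at all.

**Theorem 2.2.** *Assume (C1) and (C2). Property $(S_{\rm glob})$ holds if, for every $t$,*

$$F(t,x)=A(t,x)+K(t,x),\qquad A(t,\cdot)\ \text{affine},\quad K(t,\cdot)\subset TM_-\ \text{parallel}.\tag{2.5}$$

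*Conversely, $(S_{\rm loc})$ implies (2.5) in each of the following cases:*

*(a) $U$ is centrally symmetric;*

*(b) for every $t$, the field $F(t,\cdot)$ is bounded, or more generally stays within bounded distance of an affine vector field;*

*(c) $M_-$ is flat, as happens when $\mathrm{Ric}\ge0$;*

*(d) $\dim M\ge2$, the sectional curvature is bounded above by a negative constant, and $|f|$ grows at most linearly in the distance from a fixed point.*

The growth condition in (d) follows from the standing assumptions of [3].

We now relate these results to the second order condition. Assume (C3). For $0\neq p\in T_xM$, put $\varphi=(\langle p,f_i(t,x)\rangle)_{i=1}^m\ne0$, and let $u\in\partial U$ be the maximizer of $\varphi\cdot u$. For $X\in T_xM$ and $v\perp\varphi$, set

$$Q(t,x,p;X,v)=\big\langle p,\nabla^2_{X,X}f+R(f,X)X\big\rangle+2\sum_{i=1}^m v_i\langle p,\nabla_Xf_i\rangle-|\varphi|\,\mathrm{II}_u(v,v),$$

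where $f=f(t,\cdot,u)$.

The second-order adjacent set of $U$ at $(u,v)$ is $\{\sigma:\varphi\cdot\sigma\le-\frac12|\varphi|\mathrm{II}_u(v,v)\}$. Take a normal extremal with $p\ne0$ of a problem without endpoint constraints. After maximization over $\sigma$, the inequality of [3, Theorem 2.2] for bounded critical directions reads

$$\int_a^bQ(t,\bar y,p;X_v,v)\,dt\le\nabla^2\phi_0(\zeta,\zeta),\qquad\zeta=(X_v(a),X_v(b)).\tag{2.6}$$

Here $v(t)\perp\varphi(t)$ is bounded and measurable, and $X_v$ is any solution of $\nabla_{\dot{\bar y}}X_v=\nabla_{X_v}f+\sum v_if_i$.

**Theorem 2.3.** *Assume (C1)–(C3). The following are equivalent:*

*(i) $(S_{\rm glob})$ holds;*

*(ii) $Q\le0$ everywhere;*

*(iii) (2.6) holds for all $v$ and $X_v$, along every normal extremal with $p\neq0$ of the kind considered in $(S_{\rm loc})$.*

**Remark 2.1.** Every parallel field $K\subset TM_-$ is the velocity set of a system satisfying (C1) and (C2). To see this, translate a basis along the radial geodesics from a point of $M_-$, and take for $U$ the value of $K$ at that point. So the bundle $TM_-$ in Theorem 2.1 cannot be reduced. We do not know whether $(S_{\rm loc})$ implies (2.5) when none of (a)–(d) holds. Theorems 2.1 and 2.3 do not depend on these cases.

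**Remark 2.2.** Completeness is needed. On $M=(-1,1)$, the system $\dot y=(1-y^2)u$, $|u|\le1$, has a concave maximized Hamiltonian, so Arrow's theorem applies. Yet $F-F$ is not parallel.

Simple connectivity is only a normalization. Proposition 3.1 below does not use it, Jacobi convexity lifts to the universal cover, and $(S_{\rm loc})$ descends from the cover. For a compact manifold, the lifted system falls under (b). In that case (2.5) on the cover characterizes $(S_{\rm loc})$ for every compact convex $U$.

**Example 2.1.** Let $M$ be the space of positive definite $d\times d$ matrices, $d\ge2$, with $|X|_P^2=\operatorname{tr}(P^{-1}XP^{-1}X)$. Let $B(\cdot)$ be continuous, and let $U$ be a nonempty compact convex set of symmetric matrices. The system

$$\dot P=B(t)P+PB(t)^\top+P^{1/2}uP^{1/2},\qquad u\in U,$$

satisfies $(S_{\rm glob})$ if and only if $U$ is invariant under conjugation by $SO(d)$. Thus the property holds for $\{0\le u\le I\}$ and fails for the box $\{|u_{il}|\le1\}$.

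*Solution.* Here $M=M_-$, and the drift is a Killing field. The map $u\mapsto P^{1/2}uP^{1/2}$ is parallel translation along the geodesic from $I$ to $P$. So (C2) and (b) hold. A bounded affine field on a Hadamard manifold is parallel, because bounded Jacobi fields along complete geodesics are. Hence (2.5) says that $P^{1/2}UP^{1/2}$ is parallel. This means that $U$ is invariant under the holonomy group at $I$, which is $SO(d)$ acting by conjugation. $\Box$

On irreducible manifolds other than symmetric spaces of higher rank, symmetric control sets leave only Zermelo navigation in a Killing wind.

**Corollary 2.1.** *Assume (C1) and (C2). Let $U$ be centrally symmetric, and suppose that some $F(t,x)$ has more than one point. Let $M$ be irreducible, of dimension at least two, and not a symmetric space of rank at least two. Then $(S_{\rm glob})$ holds if and only if $M$ has nonpositive sectional curvature and (1.1) has the form*

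$$|\dot y-A(t,y)|\le r(t),\qquad A(t,\cdot)\ \text{a Killing field}.$$

Indeed, by the Berger–Simons theorem [14], the holonomy group of such a manifold is transitive on the unit sphere. So the sets $K$ in (2.5) are balls centred at the origin.

## 3. Variations of trajectories

In this section we show that $(S_{\rm loc})$ implies Jacobi convexity. We begin with two elementary lemmas. For a function $E$, put

$$\underline D^2E(s)=\liminf_{\delta\to0}\delta^{-2}\big(E(s+\delta)+E(s-\delta)-2E(s)\big).$$

**Lemma 3.1.** *Let $E:[0,1]\to[0,\infty)$ be continuous, with $E(0)=E(1)=0$. If $\underline D^2E\ge-E$ wherever $E>0$, then $E\equiv0$.*

*Proof.* Suppose that $e=\max E>0$. Then $E(s)-e\,s(1-s)$ has a positive maximum at an interior point. At that point $0\ge\underline D^2E+2e\ge e$, a contradiction. $\Box$

**Lemma 3.2.** *Let $G$ be a field of convex sets.*

*(i) Suppose that $G$ is Jacobi convex. Let $\gamma$ be a geodesic with $\gamma'(0)=X$. Let $Z(s)\in G(\gamma(s))$ be continuous near $0$ and smooth up to $0$ on each side. Let $p$ be an outer normal at $Z(0)$. Then*

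$$\langle p,Z'(0^+)-Z'(0^-)\rangle\le0.\tag{3.1}$$

*If $Z$ is smooth across $0$, then*

$$\langle p,Z''(0)+R(Z(0),X)X\rangle\le0.\tag{3.2}$$

*(ii) Suppose that, for every geodesic $\gamma$ and every parallel unit field $p$ along it, the function $h(s)=\max_{G(\gamma(s))}\langle p,\cdot\rangle$ is $C^2$ and satisfies $h''+\langle p,R(w,\gamma')\gamma'\rangle\le0$ for every maximizer $w$. Then $G$ is Jacobi convex.*

*Proof.* (i) Let $Y_\delta$ be the Jacobi field that agrees with $Z$ at $\pm\delta$. Both $Y_\delta$ and $Y_\delta'$ stay bounded as $\delta\to0$. Hence, in a parallel frame,

$$Y_\delta(0)=\tfrac12\big(Z(\delta)+Z(-\delta)\big)+\tfrac{\delta^2}2R(Z(0),X)X+O(\delta^3).$$

Insert this into $\langle p,Y_\delta(0)-Z(0)\rangle\le0$.

(ii) Let $Y$ be a Jacobi field on $[0,1]$ with end values in $G$, and put $E(s)=\operatorname{dist}(Y(s),G(\gamma(s)))$. If $E(s)>0$, write $Y(s)=w+E(s)p$ with $w$ the nearest point, and extend $p$ as a parallel field. Then $E\ge\langle p,Y\rangle-h$, with equality at $s$. Therefore

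$$\underline D^2E(s)\ge-\langle p,R(Y,\gamma')\gamma'\rangle-h''\ge-E(s)\langle p,R(p,\gamma')\gamma'\rangle .$$

For geodesics in a small enough ball, the last inner product is at most $1$. Lemma 3.1 gives $E\equiv0$. $\Box$

**Proposition 3.1.** *Assume (C1), (C2) and $(S_{\rm loc})$. Then $F(t,\cdot)$ is Jacobi convex for every $t\in[0,T]$.*

The proof combines two classical ideas: a mountain pass level cannot consist only of local minima (compare [12]), and a set with unique nearest points is convex (Motzkin's theorem).

*Proof.* Fix $x_0\in M$ and put $o=(x_0,x_0)$. Choose $r,\Lambda>0$ with $16\Lambda r^2\le1$ such that the ball $\mathbb B=B(o,8r)\subset M\times M$ has the following properties:

- it is strongly convex, and its sectional curvature is at most $\Lambda$;
- $\rho^2$ is smooth on $\mathbb B\times\mathbb B$;
- for every $z\in\mathbb B$, the Hessian of $\rho^2(z,\cdot)$ is positive definite on $\mathbb B$.

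Let $b-a$ be so small that all trajectories starting in $\bar B(x_0,3r)$ have length at most $r$.

Give the set $\mathcal U$ of controls on $[a,b]$ the weak $L^2$ topology. It is convex, compact and metrizable. Since $f$ is affine in $u$, the trajectory $y_\omega$ depends continuously on $\omega=(x,u)\in M\times\mathcal U$ in the uniform topology. So do the solutions of (2.2) with continuously varying terminal data. The map $\mathcal E(\omega)=(x,y_\omega(b))$ is thus continuous and proper, and its image $\mathcal R_{a,b}$ is closed.

Fix $z\in B(o,r)$, and put $\phi=\frac12\rho^2(z,\cdot)$ and $J=\phi\circ\mathcal E$. Since $\operatorname{dist}(z,\mathcal R_{a,b})<2r$, the connected set $\bar B(x_0,3r)\times\mathcal U$ contains all minimizers of $J$. Its image under $\mathcal E$ lies in $\bar B(o,5r)$. It is therefore contained in the compact set $\Omega=\{J\le18r^2\}$, and $\mathcal E(\Omega)\subset B(o,7r)$.

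*Step 1. A descent map.* For $\omega=(x,u)\in\Omega$, let $p_\omega$ solve (2.2) along $y_\omega$ with $p_\omega(b)=-\nabla_2\phi$. Put

$$\xi_\omega=p_\omega(a)-\nabla_1\phi,\qquad\varphi_\omega(t)=\big(\langle p_\omega(t),f_i(t,y_\omega(t))\rangle\big)_{i=1}^m,$$

$$\Delta(\omega)=|\xi_\omega|^2+\int_a^b\max_{w\in U}\varphi_\omega(t)\cdot(w-u(t))\,dt .$$

The function $\Delta\ge0$ is continuous. It vanishes exactly at the normal extremals for the cost $\phi$.

Let $C_0=1+T\max_U|w|^2$. When $\Delta(\omega)>0$, let $w_\omega(t)$ be the projection of $C_0\varphi_\omega(t)/\Delta(\omega)$ onto $U$. This point maximizes $\varphi_\omega(t)\cdot w-\Delta(\omega)|w|^2/(2C_0)$ over $U$. Consider the convex variation

$$\omega_\theta=\big(\exp_x(\theta\xi_\omega),\ u+\theta(w_\omega-u)\big).$$

By (2.2) and the maximizing property of $w_\omega$,

$$\frac d{d\theta}\Big|_{0}J(\omega_\theta)=-|\xi_\omega|^2-\int_a^b\varphi_\omega\cdot(w_\omega-u)\,dt\le-\tfrac12\Delta(\omega).$$

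By compactness of $\Omega$ and $U$, the second derivative of $J(\omega_\theta)$ is bounded on some interval $[0,\theta_0]$, uniformly in $\omega$. Fix a small $\epsilon>0$. Define $\Theta(\omega)=\omega_{\epsilon\Delta(\omega)}$ if $\Delta(\omega)>0$, and $\Theta(\omega)=\omega$ otherwise. Then $\Theta:\Omega\to\Omega$ is continuous, and

$$J(\Theta(\omega))<J(\omega)\quad\text{whenever }\Delta(\omega)>0.\tag{3.3}$$

In particular, $\Delta$ vanishes at every minimizer of $J$.

*Step 2. The point $z$ has a unique nearest point in $\mathcal R_{a,b}$.* Let $\omega^0,\omega^1$ minimize $J$. Let $c_*\le18r^2$ be the infimum of those $c$ for which they lie in the same component of $\{J\le c\}$. A nested intersection of compact connected sets is connected, so they lie in one component $\Gamma_*$ of $\{J\le c_*\}$.

The set $\Gamma=\Theta(\Gamma_*)$ is compact and connected, and contains $\omega^0$ and $\omega^1$. Hence $\max_\Gamma J=c_*$. By (3.3), every $\omega\in\Gamma$ with $J(\omega)=c_*$ is a normal extremal for $\phi$.

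Such an $\omega$ is also a normal extremal for $\phi-\epsilon'\rho^2(\cdot,\mathcal E(\omega))$. For small $\epsilon'>0$, the Hessian of this cost at $\mathcal E(\omega)$ is positive definite. Property $(S_{\rm loc})$ involves only the germ of the cost, so it gives

$$J(\omega')\ge c_*+\epsilon'\rho^2(\mathcal E(\omega'),\mathcal E(\omega))\qquad\text{for }\omega'\text{ near }\omega .$$

Thus $\Gamma\cap\{J=c_*\}$ is open and closed in $\Gamma$, and $\mathcal E$ is locally constant on it. It follows that $\mathcal E(\omega^0)=\mathcal E(\omega^1)$. Denote this point by $\bar z$, and put $\nu=\exp_{\bar z}^{-1}z=-\nabla\phi(\bar z)$.

For any $\epsilon'>0$, every element of $\mathcal E^{-1}(\bar z)$ is a normal extremal for the cost $\exp_{\bar z}\zeta\mapsto-\langle\nu,\zeta\rangle+\epsilon'|\zeta|^2$. By $(S_{\rm loc})$, this cost composed with $\mathcal E$ is nonnegative on an open set containing $\mathcal E^{-1}(\bar z)$. Since $\mathcal E$ is proper, that open set contains the preimage of a neighbourhood of $\bar z$. Therefore

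$$\langle\nu,\zeta\rangle\le o(|\zeta|^2)\qquad\text{as }\zeta\to0\text{ with }\exp_{\bar z}\zeta\in\mathcal R_{a,b}.\tag{3.4}$$

*Step 3. The set $\mathcal R_{a,b}\cap B(o,r)$ is convex.* Let $c:[0,1]\to B(o,r)$ be a geodesic with ends in $\mathcal R_{a,b}$, and put $E(s)=\frac12\operatorname{dist}^2(c(s),\mathcal R_{a,b})$. Fix $s\in(0,1)$ and apply Step 2 to $z=c(s)$. By uniqueness, the nearest point to $c(s+\delta)$ is $\exp_{\bar z}\zeta$, where $\zeta\to0$ as $\delta\to0$.

Let $\beta:[0,1]\to\mathbb B$ be the geodesic from $\bar z$ to $z$. Let $Y$ be the Jacobi field along $\beta$ with $Y(0)=\zeta$ and $Y(1)=\eta:=\delta c'(s)$. The first and second variation formulas for the energy in $M\times M$ give

$$\begin{aligned}E(s+\delta)={}&E(s)+\langle\beta'(1),\eta\rangle-\langle\nu,\zeta\rangle\\&+\frac12\int_0^1\big(|Y'|^2-\langle R(Y,\beta')\beta',Y\rangle\big)+o(|\zeta|^2+|\eta|^2).\end{aligned}$$

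Put $\alpha=\int_0^1|Y'|^2$. Then $|Y|^2\le2|\eta|^2+2\alpha$ on $[0,1]$, and in particular $|\zeta|^2\le2|\eta|^2+2\alpha$. Also $|\beta'|^2=2E(s)\le4r^2$. So the integral term is at least $\alpha/4-2\Lambda E(s)|\eta|^2$.

By (3.4), the term $\alpha/4$ absorbs $\langle\nu,\zeta\rangle$ and the remainder, up to $o(\delta^2)$. Adding the resulting inequalities for $\pm\delta$, and using $|c'|\le2r$, we get

$$\underline D^2E(s)\ge-16\Lambda r^2E(s)\ge-E(s).$$

Lemma 3.1 gives $E\equiv0$.

*Step 4. Passage to velocities.* Let $a<T$. Let $Y$ be a Jacobi field along a geodesic $\gamma:[0,1]\to B(x_0,r/2)$, with $Y(i)=f(a,\gamma(i),u^i)$ and $u^i\in U$ for $i=0,1$. Let $y_i$ be the trajectory starting at $\gamma(i)$ with constant control $u^i$. Let $\gamma_b$ be the minimizing geodesic from $y_0(b)$ to $y_1(b)$. Then $\partial_b\gamma_b|_{b=a}=Y$.

For $b$ near $a$, Step 3 gives $(\gamma(s),\gamma_b(s))\in\mathcal R_{a,b}$. In a chart, $(\gamma_b(s)-\gamma(s))/(b-a)$ is therefore an average of vectors lying within $o(1)$ of the compact convex set $F(a,\gamma(s))$. Hence $Y(s)\in F(a,\gamma(s))$. Since $r$ does not depend on $a$, the case $a=T$ follows by continuity. $\Box$

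## 4. Proofs of the main results

Section 4.1 treats Jacobi convex fields without reference to a control system. Section 4.2 applies the results to $F$.

### 4.1. Jacobi convex fields

**Lemma 4.1.** *Let $G$ be Jacobi convex, and suppose that $0$ lies in the relative interior of $G(x)$ for every $x$. Then $G$ is parallel and contained in $TM_-$.*

*Proof.* *Step 1. The spaces $D(x)=\operatorname{span}G(x)$ form a parallel subbundle.* By scaling, a Jacobi field along a short geodesic with end values in $D$ takes all its values in $D$.

Given nearby points $x_1,x_2$, extend the geodesic from $x_1$ to $x_2$ slightly, to a point $x_3$. The Jacobi fields vanishing at $x_3$ define an injection $D(x_1)\to D(x_2)$. By symmetry $\dim D$ is constant. Since $G$ is continuous, so is $D$.

Now use a parallel frame along a short geodesic $\gamma$. The Jacobi fields with $Y(0)=0$ and $Y(1)\in D$ span $D(\gamma(s))$ for $0<s\le1$. Since $Y''(0)=0$, they satisfy

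$$Y(s)=sY'(0)+O(s^3).\tag{4.1}$$

So $D(\gamma(s))$ lies within $O(s^2)$ of its limit $D(\gamma(0))$. Along any geodesic, the orthogonal projection onto $D$ is thus continuous with zero right derivative, hence constant. By radial translation this projection is smooth, and its covariant derivative vanishes.

De Rham's theorem gives $M=M_1\times M_2$ with $D=TM_1$. We may assume $\dim M_1\ge1$.

*Step 2. $G$ does not depend on the point of $M_2$.* Along a geodesic tangent to $M_2$, the Jacobi fields with values in $D$ are affine in $s$. For a parallel field $q$, the function $s\mapsto\max_{G(\gamma(s))}\langle q,\cdot\rangle$ is therefore concave. It is nonnegative on all of $\mathbb R$, so it is constant.

*Step 3. $G$ is parallel along $M_1$.* Work on the complete manifold $M_1$, and let $\mu(v)=\inf\{\lambda>0:v\in\lambda G\}$ be the gauge of $G$. It is locally Lipschitz on $TM_1$. Every Jacobi field satisfies

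$$\mu(Y(0))\le\max\{\mu(Y(-\delta)),\mu(Y(\delta))\}\tag{4.2}$$

whenever $\gamma|_{[-\delta,\delta]}$ is short.

Along a nonconstant geodesic, the fields $(\lambda_0+\lambda_1s)\gamma'(s)$ are Jacobi fields. Hence

$$1/\mu(\gamma'(s))=\max\{\lambda:\lambda\gamma'(s)\in G(\gamma(s))\}$$

is concave and positive on $\mathbb R$, so it is constant. Thus $\mu$ is invariant under the geodesic flow.

Let $v\ne0$ be a point of $TM_1$ at which $\mu$ is differentiable, and let $\gamma'(0)=v$. By invariance, $\mu$ is differentiable at every $\gamma'(s)$. Let $\alpha(s)$ and $q(s)$ be the horizontal and vertical parts of its gradient there. The differential of the geodesic flow sends $(Y(0),Y'(0))$ to $(Y(s),Y'(s))$. Therefore

$$\langle\alpha,Y\rangle+\langle q,Y'\rangle\quad\text{is constant for every Jacobi field }Y.$$

Applied to a basis of Jacobi fields, this shows that $\alpha$ and $q$ are smooth. Differentiating at $0$ with $Y(0)=0$ gives $\alpha(0)=-q'(0)$.

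Next take $e\perp q(0)$, and let $Y$ be the Jacobi field with $Y(0)=0$ and $Y'(0)=e$. Apply (4.2) to $\gamma'+\epsilon Y$, subtract the constant $\mu(\gamma')$, divide by $\epsilon$, and let $\epsilon\to0^+$. By (4.1),

$$0\le\max_\pm\langle q(\pm\delta),Y(\pm\delta)\rangle=\delta^2\langle q'(0),e\rangle+O(\delta^3).$$

The same holds for $-e$, so $q'(0)$ is orthogonal to the hyperplane $q(0)^\perp$.

By Euler's identity, $\langle q,\gamma'\rangle=\mu(\gamma')$ is a positive constant. So $q'(0)$ is also orthogonal to $v$, and $v\notin q(0)^\perp$. Hence $q'(0)=0$ and $\alpha(0)=0$.

By Rademacher's theorem, the horizontal gradient of $\mu$ vanishes almost everywhere. Since $\mu$ is locally Lipschitz, it is invariant under the flow of the horizontal lift of every smooth vector field. Thus $G$ is parallel along $M_1$, and by Step 2 it is parallel on $M$.

*Step 4. $M_1$ has nonpositive curvature.* Otherwise $R(w,X)X=\lambda w$ for some $X$ and $w\ne0$ tangent to $M_1$, with $\lambda>0$. Along the geodesic with velocity $X$, take the Jacobi field with $Y(0)=w$ and $Y'(0)=0$. In a parallel frame,

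$$Y(s)=(1-\lambda s^2/2)w+O(s^3).$$

By Step 3, $\mu(Y(\pm\delta))<\mu(w)$ for small $\delta>0$, contrary to (4.2). The uniqueness of the de Rham decomposition now gives $TM_1\subset TM_-$. $\Box$

The next lemma is a converse. For unit balls of smooth Finsler norms, its last assertion follows from [8]; see also [5], and [10] for nonsmooth parallel norms. We give a direct proof.

**Lemma 4.2.** *Let $K\subset TM_-$ be a parallel field of convex sets, and let $p\in T_xM$ be an outer normal of $K(x)$ at $w$. Then*

$$R(w,p)=0,\qquad\langle R(w,X)X,p\rangle\le0\quad\forall X\in T_xM.\tag{4.3}$$

*Moreover, $K$ is Jacobi convex.*

*Proof.* For $\Xi=R(X,Z)$, the curve $e^{\theta\Xi}w$ lies in $K(x)$. So $\langle p,e^{\theta\Xi}w\rangle$ is maximal at $\theta=0$. Since $\Xi$ is skew-symmetric, this gives

$$\langle\Xi w,p\rangle=0,\qquad\langle\Xi w,\Xi p\rangle\ge0.\tag{4.4}$$

The first relation and the pair symmetry of $R$ give $R(w,p)=0$. By the Bianchi identity, the operator $SX=R(X,w)p$ is then symmetric. Its quadratic form is $\langle R(w,X)X,p\rangle$.

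Suppose that $SX=\lambda X$ with $X\neq0$ and $\lambda>0$. The second relation in (4.4), with $\Xi=R(X,w)$, gives $\lambda\langle R(X,w)w,X\rangle\ge0$. But $R(\cdot,X)X$ is a symmetric nonpositive operator on $TM_-$, and $w\in TM_-$. Hence $R(w,X)X=0$. This gives $\lambda|X|^2=0$, a contradiction, and (4.3) follows.

The last assertion is Lemma 3.2(ii) with $h$ constant. $\Box$

### 4.2. Proofs of Theorems 2.1–2.3

**Proof of Theorem 2.1.** First, $(S_{\rm glob})$ implies $(S_{\rm loc})$. Given an extremal as in $(S_{\rm loc})$, add an inactive constraint that confines the endpoints to a small closed ball around $(\bar y(a),\bar y(b))$. The resulting problem is convex, and the extremal remains normal. Next, $(S_{\rm loc})$ implies Jacobi convexity by Proposition 3.1.

Assume from now on that every $F(t,\cdot)$ is Jacobi convex. Then $F-F$ is Jacobi convex and symmetric about the origin, so Lemma 4.1 gives (i). It follows that $\pi_+F$ is a single smooth vector field $A_+(t,\cdot)$. Being Jacobi convex, it is affine. Since $M_+$ has no Euclidean factor, it is a Killing field of $M_+$. This is (ii).

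It remains to prove $(S_{\rm glob})$. Let $(\bar u,\bar y)$ be a normal extremal of a convex problem, and let $y$ be any admissible trajectory. Denote their components in $M_\pm$ by superscripts. The flow $\Psi_t$ of $A_+$, started at time $a$, consists of isometries of $M_+$, and both $\bar y^+$ and $y^+$ follow this flow.

Let $\gamma^+$ be a minimizing geodesic from $\bar y^+(a)$ to $y^+(a)$. Let $\gamma_t^-$ be the geodesic from $\bar y^-(t)$ to $y^-(t)$, which depends smoothly on its ends. Then

$$\gamma_t=(\gamma_t^-,\Psi_t\circ\gamma^+):[0,1]\to M$$

is a minimizing geodesic from $\bar y(t)$ to $y(t)$. For a.e. $t$, the field $Y_t=\partial_t\gamma_t$ is a Jacobi field with end values in $F$, and $\pi_+Y_t=A_+$.

We claim that $Y_t$ takes all its values in $F$. Put $E(s)=\operatorname{dist}(Y_t(s),F(t,\gamma_t(s)))$. For small $\delta$, let $Z$ be the Jacobi field whose values at $s\pm\delta$ are the points of $F$ nearest to $Y_t(s\pm\delta)$. Then $Z(s)\in F$. The Jacobi field $Y_t-Z$ takes values in $TM_-$, so its norm is convex. Hence $2E(s)\le E(s+\delta)+E(s-\delta)$, and Lemma 3.1 proves the claim.

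The field $V(t)=\gamma_t'(0)$ is Lipschitz, and $\nabla_{\dot{\bar y}}V=Y_t'(0)$ for a.e. $t$. Apply (3.1) to the field equal to $Y_t(s)$ for $s\ge0$ and to $f(t,\gamma_t(s),\bar u(t))$ for $s\le0$. By (2.2) and (2.3),

$$\frac d{dt}\langle p,V\rangle=\big\langle p,\ Y_t'(0)-\nabla_Vf(t,\cdot,\bar u(t))\big\rangle\le0 .$$

By (2.4), this gives $d\mathcal L(V(a),V(b))\le0$.

The minimizing geodesic $(\gamma_a,\gamma_b)$ satisfies (1.2) throughout. So in the direction $(V(a),V(b))$ we have $d\psi=0$, and $\ell_i\,d\phi_i\ge0$ for $i\ge1$. It follows that $d\phi_0(V(a),V(b))\ge0$. Since $\phi_0$ is convex along this geodesic, $\phi_0(y(a),y(b))\ge\phi_0(\bar y(a),\bar y(b))$. $\Box$

**Proof of Theorem 2.2.** A field of the form (2.5) is Jacobi convex by Lemma 4.2, so Theorem 2.1 gives $(S_{\rm glob})$.

Conversely, assume $(S_{\rm loc})$. Fix $t$ and omit it from the notation. By Theorem 2.1, $F$ is Jacobi convex, $W=F-F\subset TM_-$ is parallel, and $F=A_++\pi_-F$.

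*Case (a).* We have $F=A+K$, where $K=W/2$ and $A$ is the value of $f$ at the centre of $U$. Fix $X,\xi\in T_xM$, and let $\Sigma$ be the left side of (2.1). Put $p=\pm X+\epsilon\xi$, and let $w$ maximize $\langle p,\cdot\rangle$ on $K(x)$.

Apply (3.2) to the sum of $A$ and the parallel translate of $w$. Using $\pm X=p-\epsilon\xi$ and $R(w,p)=0$, we obtain

$$\langle\Sigma,\pm X+\epsilon\xi\rangle\le-\langle R(w,X)X,p\rangle=-\epsilon^2\langle R(w,\xi)\xi,p\rangle=O(\epsilon^2).$$

Taking $\epsilon=0$ gives $\langle\Sigma,X\rangle=0$. Letting $\epsilon\to0^+$ then gives $\langle\Sigma,\xi\rangle\le0$ for all $\xi$. So $\Sigma=0$, and $A$ is affine.

*Case (b).* Subtracting an affine field preserves Jacobi convexity, so we may assume that $F$ is bounded. For large $c$, the field

$$\pi_-F+\{v\in TM_-:|v|\le c\}$$

contains $0$ in its relative interior at every point. It is Jacobi convex by Lemma 4.2, hence parallel by Lemma 4.1. Subtracting support functions, we see that $\pi_-F$ is parallel.

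*Case (c).* The bundle $TM_-$ has a global parallel frame. In this frame, Jacobi fields with values in $TM_-$ are affine in $s$. So the support function $h(x,q)$ of $\pi_-F(x)$ is concave along geodesics. Since $h(x,q)+h(x,-q)$ does not depend on $x$, it is affine along them:

$$h(\gamma(s),q)=h(\gamma(0),q)+s\,l(q).$$

Dividing by $s$ and letting $s\to\pm\infty$ shows that $l$ is both convex and concave, hence linear. Thus $\pi_-F=A_-+K$, where $K$ is a fixed set and $A_-$ is locally Lipschitz and affine along geodesics.

At the points $x$ where $A_-$ is differentiable, $A_-(\exp_xX)=A_-(x)+\nabla_XA_-$. These points are dense, so $A_-$ is smooth. It is therefore an affine vector field.

*Case (d).* Along a unit speed geodesic, put $h^\pm(s)=\max_{F(\gamma(s))}\langle\pm\gamma',\cdot\rangle$. These functions are concave, because $\langle Y,\gamma'\rangle$ is affine for every Jacobi field $Y$. Their sum is constant, so both are affine.

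Let $w^\pm$ be maximizers. Then $\gamma'$ is an outer normal of $W$ at $w^+-w^-$. By (4.3) and negative curvature, $w^+-w^-\in\mathbb R\gamma'$. Hence the maximizer $w^+(s)$ is unique.

The Jacobi field through two nearby values of $w^+$ stays in $F$ and attains $h^+$, so it equals $w^+$ between them. Thus $w^+$ is a Jacobi field on $\mathbb R$ of at most linear growth. A nonzero Jacobi field orthogonal to $\gamma$ grows exponentially in at least one direction. Therefore $w^+\in\mathbb R\gamma'$.

The support function of $F(x)$ is thus differentiable away from $0$, with radial gradient. So $F(x)$ is a ball centred at the origin, and $F=W/2$ is parallel. $\Box$

**Proof of Theorem 2.3.** Fix $(t,x,p;X,v)$ as in the definition of $Q$. Let $\gamma'(0)=X$, and let $u(s)$ be a smooth curve in $\partial U$ through the maximizer, with $u'(0)=v$. Put $Z(s)=f(t,\gamma(s),u(s))$. Since $\varphi\cdot u''(0)=-|\varphi|\,\mathrm{II}_u(v,v)$, we have

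$$\langle p,Z''(0)+R(Z(0),X)X\rangle=Q(t,x,p;X,v).\tag{4.5}$$

So (i) implies (ii), by Theorem 2.1 and (3.2).

Assume (ii). Extend $p$ as a parallel field along $\gamma$, and let $u(s)$ be the corresponding maximizer, which is smooth by (C3). The function $h$ of Lemma 3.2(ii) is then $\langle p,Z\rangle$, and (4.5) verifies the hypothesis of that lemma. So $F(t,\cdot)$ is Jacobi convex, and (i) holds.

Clearly (ii) implies (iii). Finally, suppose that $Q(a,x,p;X,v)>0$ at some point. By continuity we may assume $a<T$. Solve (1.1) and (2.2) from $(x,p)$ at time $a$, using the maximizing control. Extend $v$ continuously with $v(t)\perp\varphi(t)$, and take $X_v(a)=X$. For $b$ close to $a$, the left side of (2.6) is positive.

Choose $\phi_0$ whose gradient at $(\bar y(a),\bar y(b))$ is $(p(a),-p(b))$, and whose Hessian there is $\epsilon$ times the metric. The trajectory is a normal extremal of the kind considered in $(S_{\rm loc})$, and it violates (2.6) for small $\epsilon>0$. So (iii) implies (ii). $\Box$
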